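\documentclass[nofootinbib,pre,aps,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From well connected to near optimal: sharp quality guarantees for the iterated Leiden algorithm on planar and minor-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iterating the Leiden algorithm leads to a subset optimal partition, in which no part of a community gains from being moved.
The authors of the algorithm asked whether its guarantees imply an a priori bound on quality.
We answer this question for modularity at the standard resolution.
In general they do not: on certain unweighted graphs, every run from the singleton partition has modularity $o(1)$, although the optimum is $1-o(1)$.
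If a minor is excluded, they do.
On a planar graph with optimal modularity at least $1-\eps$, every subset optimal partition has modularity at least $1-(2+o(1))\sqrt{\eps}$ as $\eps\to0$.
For graphs without a $K_h$ minor, with $h\ge3$ fixed, the constant $2$ becomes $\sqrt{2h-4}$.
These constants are exact: on suitable weighted graphs, every run from the singleton partition attains them.
If a graph becomes planar after deleting a fraction $\eta$ of its edge weight, the bound is $1-6\eta-O(\sqrt\eps)$, and for weighted graphs the factor $6$ cannot be lowered.
On unweighted graphs with $m$ edges, bounded degree and genus at most $g\ge1$, the bound is $1-O((g/m)^{1/3})$, and this order is also best possible.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Communities in networks are commonly found by maximising modularity~\cite{NG}.
For a partition $\P$ of a graph, modularity can be written as
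\begin{equation}
  Q(\P)=1-\kappa(\P)-\tau(\P),\qquad \tau(\P)=\sum_{C\in\P}x_C^2.
\end{equation}
Here $\kappa(\P)$ is the fraction of the edge weight that lies between communities, and the \emph{volume} $x_C$ is the share of community $C$ in the total degree.
We write $Q^*$ for the optimal modularity and call $1-Q(\P)$ the \emph{deficit} of $\P$.

Computing $Q^*$ is NP-hard~\cite{Brandes}, so large networks are analysed with heuristics such as the Louvain algorithm~\cite{Blondel} and the Leiden algorithm of Traag, Waltman and Van Eck~\cite{TWE}.
The latter comes with six guarantees.
The strongest is \emph{subset optimality}, which is reached with probability one when the algorithm is iterated.
It implies the other five, including \emph{separation} (no two communities gain from merging) and \emph{uniform density} (no community gains from splitting).

These guarantees are local.
Traag et al.\ relate them to the optimum by bounding $Q^*-Q(\P)$ in terms of $\kappa(\P)$, a quantity that is known only once $\P$ has been found.
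Their paper ends by asking for an a priori bound on the quality of a uniformly dense partition.
Taken alone, uniform density gives nothing, because the singleton partition has this property.
We therefore study the question together with the other guarantees of the algorithm.

The closest earlier results concern optimal partitions.
McDiarmid and Skerman~\cite{MS} showed that $Q^*$ is near one if a graph has low degrees and if deleting a few edges leaves low treewidth.
Laso\'n and Sulkowska~\cite{LS} showed that $Q^*\to1$ for graphs with $m$ edges, a fixed excluded minor and maximum degree $o(m)$.
Louf, McDiarmid and Skerman~\cite{LMS} characterised modularity near one by the absence of large expanding subgraphs.
As for heuristics, greedy agglomeration has no finite approximation factor~\cite{Brandes}.
In the stochastic block model, local moves can recover two blocks~\cite{CKMS}, but they can get trapped when there are more~\cite{OGP}.
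We know of no earlier bound that forces every subset optimal partition to be nearly optimal.

In this paper, we first show that there is no such bound for general graphs (Section~\ref{sec:general}).
We then find the asymptotically exact bound for planar graphs and for graphs with an excluded complete minor, and we determine how it degrades as a graph departs from planarity (Section~\ref{sec:minor}).
The main text describes the results and the ideas behind them.
Formal statements and proofs are in the appendices.

\section{General networks}
\label{sec:general}

\noindent Both algorithms start by greedily moving individual nodes.
With modularity, a greedy move favours neighbours of low degree, and this preference can be used to mislead it.

Arrange nodes in a wide rectangle and make every row a clique.
Add some low-degree nodes to each column and make every column a clique too.
Almost all edges lie in the rows, so the rows give a modularity near one.
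Nevertheless, each node always finds its best move within its own column.
Local moving ends with the columns as communities, and this partition is subset optimal.
On $n$ nodes, every run from the singleton partition has modularity $O(n^{-1/3})$, whereas $Q^*=1-O(n^{-1/3})$ (Theorem~\ref{thm:general}).
Neither restarts nor further iterations help.

This also strengthens an example in~\cite{TWE}.
There, greedy moves reach only $14/15$ of the optimum of the Constant Potts Model (CPM) on a weighted graph.
For modularity, the ratio can tend to zero without any weights.

\section{Networks with an excluded minor}
\label{sec:minor}

\noindent In the above example, every community touches every other one.
In a planar graph, connected communities cannot do so, since contracting them leaves a planar graph.
This is how the connectivity provided by the Leiden algorithm leads to a bound on quality.
Table~\ref{tbl} collects the results.

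\begin{table}[tb]
\caption{Largest possible deficit of a subset optimal partition. The first four rows concern weighted graphs with $Q^*\ge1-\eps$, as $\eps\to0$ with $s$, $h$ and $\eta$ fixed. The last row concerns unweighted graphs of maximum degree five, with $m/g$ large. A fixed point is a partition that the algorithm never leaves.}
\label{tbl}
\begin{tabular}{lll}
\toprule
Graphs & Largest deficit & Attained by\\
\midrule
Planar & $(2+o(1))\sqrt{\eps}$ & every run\\
Treewidth at most $s$, $s\ge1$ & $(1+o(1))\sqrt{2s\eps}$ & every run\\
No $K_h$ minor, $h\ge3$ & $(1+o(1))\sqrt{(2h-4)\eps}$\quad & every run\\
Planar after deleting a fraction $\eta\le1/7$\quad & $6\eta+o(1)$ & a fixed point\\
Genus at most $g$, $g\ge5$ & $\Theta((g/m)^{1/3})$ & a fixed point\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Guarantees}

Suppose that $Q^*\ge1-\eps$.
Uniform density keeps communities small: it implies $\tau(\P)\le\eps$, so no volume exceeds $\sqrt\eps$.
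Separation allows few edges between two small communities, and an excluded minor allows few pairs of communities to touch.
Together, these facts bound the deficit by $O(\sqrt\eps)$, without assumptions on weights or degrees (Theorem~\ref{thm:explicit}).
In particular, the theorem of Laso\'n and Sulkowska holds for every limit of the Leiden algorithm, and not only for optimal partitions.

The exact constant takes more work (Theorem~\ref{thm:sharp}).
In the worst case, a few large communities touch a great number of tiny ones.
Planarity allows essentially two such large communities.
Each is held together by a hub that an optimal partition would cut loose.
We construct graphs on which the algorithm always ends up in this situation (Theorem~\ref{thm:hubs}).

\subsection{Nearly planar networks}

Spatial networks are rarely exactly planar, and a small fraction of additional edges can create large complete minors.
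Separation and uniform density then cease to be enough.
In fact, the five weaker guarantees together permit a deficit near $1/2$ on graphs that are almost planar and have $Q^*\to1$ (Theorem~\ref{thm:five}).

Subset optimality does survive such edges.
If deleting a fraction $\eta$ of the edge weight leaves a planar graph, then
\begin{equation}
  1-Q(\P)\le6\eta+2\sqrt{3\eps}+\eps
  \label{eq:near}
\end{equation}
for every subset optimal partition (Theorem~\ref{thm:explicit}).
The same argument leads to the last row of Table~\ref{tbl} (Theorems~\ref{thm:genus} and~\ref{thm:genuslow}).

To see why crossings matter, consider a square grid of streets on a torus.
All its subset optimal partitions have modularity near one.
Now replace each intersection by an overpass with a single ramp.
The optimal modularity is still near one.
However, the partition into individual streets has become subset optimal, and its modularity is below $2/3$.
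A version with seven directions shows that the factor $6$ in Eq.~(\ref{eq:near}) is exact (Theorem~\ref{thm:weave}).

\section{Discussion}

The guarantees of the Leiden algorithm were designed to make communities well connected.
On graphs with an excluded minor and a pronounced community structure, they also make the partition nearly optimal.
For weighted graphs, no analysis of the algorithm can improve our leading constants.

Our bounds concern the limit of the algorithm and say nothing about the number of iterations needed to reach it.
The examples in the last two rows of Table~\ref{tbl} show what subset optimality implies, but we do not claim that a typical run finds them.
It would be interesting to know the exact constants for unweighted graphs, and whether the cubic lattice has subset optimal partitions whose deficit stays away from zero.

\appendix

\section{Mathematical notation}

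Graphs are undirected, with positive edge weights of total $m$ and no nodes of degree zero.
Weighted graphs may have loops, which count twice in the degree and are ignored in statements about minors.
Unweighted graphs are simple.
Let $k_v$ be the degree of node $v$, let $K_S=\sum_{v\in S}k_v$, and let $x_S=K_S/2m$.
For disjoint sets $S$ and $T$, let $E(S,T)$ be the weight of the edges between them, and let $e(S,T)=E(S,T)/2m$.
Their \emph{affinity} is
\[
  A(S,T)=E(S,T)-\frac{K_SK_T}{2m},
\]
which is additive in each argument.
Moving a set $S\subseteq C\in\P$ to another community $D$ changes modularity by $[A(S,D)-A(S,C-S)]/m$.

\begin{definition}[\cite{TWE}]
A partition $\P$ is \emph{subset optimal} if $A(S,D)\le A(S,C-S)$ whenever $S\subseteq C\in\P$ and $D$ is another community or is empty.
It is \emph{separated} if this holds for $S=C$, \emph{uniformly dense} if it holds for $D=\emptyset$, and \emph{node optimal} if it holds for $|S|=1$.
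\end{definition}

Separation, uniform density and subset optimality give, respectively,
\begin{align}
  e(C,D)&\le x_Cx_D,\label{eq:sep}\\
  e(S,C-S)&\ge x_Sx_{C-S},\label{eq:dense}\\
  e(S,D)&\le e(S,C-S)+x_Sx_D.\label{eq:move}
\end{align}
By Eq.~(\ref{eq:dense}), uniformly dense communities are connected.
The following criterion will be used in two constructions.

\begin{lemma}
\label{lem:equal}
Let $\P$ be separated and uniformly dense, with communities of equal volume.
Suppose that $E(S,C-S)\ge E(C,D)$ for all distinct $C,D\in\P$ and all $\emptyset\ne S\subsetneq C$.
Then $\P$ is subset optimal.
\end{lemma}
\begin{proof}
For such $S$, we have $E(S,D)\le E(S,C-S)$ and $K_D\ge K_{C-S}$.
\end{proof}

A \emph{run} consists of one or more iterations of the Louvain or the Leiden algorithm, as specified in~\cite{TWE}, starting from the singleton partition.
Node orders, ties and random choices are arbitrary.
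We use only the following facts.
The first local moving phase visits every node.
A visited node moves to a community with which it has the highest affinity, provided that this strictly increases modularity.
In Louvain, the phase ends with a node optimal partition.
In Leiden, each move causes all neighbours outside the new community to be visited later.
After this phase, every change is a strictly improving move of a subset of a community.
Hence, if the first phase ends with a subset optimal partition, the run returns that partition.

\section{Partitions of vanishing quality}

\begin{theorem}
\label{thm:general}
For every integer $a\ge16$, there is an unweighted graph with $4a^3$ nodes and $Q^*\ge1-17/a$ on which every run returns the same subset optimal partition $\P$, with $Q(\P)\le16/a$.
\end{theorem}
\begin{proof}
Take $a^2$ disjoint cliques, called columns.
Each has $3a$ inner nodes and $a$ outer nodes, the latter numbered $1,\dots,a$.
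Join all outer nodes with the same number into a clique, called a row.
Outer nodes have degree $k=a^2+4a-2\le5a^2/4$.
A column has degree sum $W\ge a^3$, and $2m=a^2W$.
Thus, for any node $v$ and any subset $T$ of a column,
\begin{equation}
  k^2<2m\quad\text{and}\quad k_vK_T/2m\le5/4.
  \label{eq:column}
\end{equation}
Let $\P$ be the partition into columns.
The columns contain a fraction of at most $16a^2/W\le16/a$ of the edges, so $Q(\P)\le16/a$.
Giving each row three inner nodes from every column yields a partition with $\kappa\le16/a$ and $\tau=1/a$.

Two columns share $a\le W^2/2m$ edges, so $\P$ is separated.
Any two nodes in a column have positive affinity, so $\P$ is uniformly dense.
Every cut of a column has at least $4a-1$ edges.
By Lemma~\ref{lem:equal}, $\P$ is subset optimal.

We next show by induction that greedy moves keep every community inside a column.
An inner node has no neighbours in other columns and never moves there.
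An outer node $v$ has affinity at most $1-k^2/2m$ with any community in another column.
If some community in its own column has at least three inner nodes, the affinity of $v$ with that community (excluding $v$) is at least $3-5/4>1$.
Otherwise, the inner nodes occupy at least $3a/2$ communities, one of which has no outer node.
The affinity of $v$ with that community is at least $1-k(4a-1)/2m>1-k^2/2m$.
In both cases, $v$ has a strictly better option in its own column.

When the first phase ends, no node gains from moving within its column.
For Louvain, this is immediate.
For Leiden, it holds for $v$ just after its last visit.
Any later move in its column must be into the community of $v$, since otherwise $v$ would be visited again.
Such a move raises the affinity of $v$ with its own community and raises no other affinity of $v$ in the column.

Finally, suppose that a column then contains two communities $C$ and $D$.
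Name them so that $|D|>|C|$, or $|D|=|C|$ and $K_D\le K_C$.
For $v\in C$,
\[
  A(v,D)-A(v,C-v)=|D|-|C|+1-\frac{k_v(K_D-K_C+k_v)}{2m}.
\]
By Eq.~(\ref{eq:column}), this is at least $2-5/4$ in the first case and at least $1-k^2/2m$ in the second.
Both are positive, a contradiction.
The first phase therefore ends with $\P$.
\end{proof}

\section{A priori bounds}

\subsection{An explicit bound}

We start by bounding the volumes.
As in~\cite{TWE}, we intersect the given partition with an optimal one.

\begin{lemma}
\label{lem:tax}
If $Q^*\ge1-\eps$ and $\P$ is uniformly dense, then $\tau(\P)\le\eps$.
\end{lemma}
\begin{proof}
Let $\P^*$ be optimal.
Summing Eq.~(\ref{eq:dense}) over $S=C\cap R$, with $C\in\P$ and $R\in\P^*$, gives
\[
  \kappa(\P^*)\ge\sum_{C,R}e(C\cap R,C-R)\ge\tau(\P)-\sum_{C,R}x_{C\cap R}^2\ge\tau(\P)-\tau(\P^*).\qedhere
\]
\end{proof}

\begin{definition}
For an integer $d\ge1$, a graph is \emph{$d$-sparse} if each of its simple minors has an orientation with all out-degrees at most $d$.
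\end{definition}

A graph has such an orientation if each subgraph has at most $d$ times as many edges as nodes~\cite{Hakimi}.
Planar graphs are therefore $3$-sparse.
Graphs that exclude a fixed minor have linearly many edges~\cite{Mader}, so they are $d$-sparse for some fixed $d$.
The next proof combines two familiar ideas: analysing local search through a planar auxiliary graph (see e.g.~\cite{CH}) and charging each edge of a sparse graph to one endpoint~\cite{CN}.

\begin{theorem}
\label{thm:explicit}
Let $G$ be a graph with $Q^*\ge1-\eps$, and let $F$ be a set of edges of weight at most $\eta m$ such that $G-F$ is $d$-sparse.
Let $\P$ be subset optimal, and let $y$ be the largest total volume of at most $d$ communities.
Then
\[
  \kappa(\P)\le2d\eta+2y\quad\text{and}\quad1-Q(\P)\le2d\eta+2\sqrt{d\eps}+\eps.
\]
If $F=\emptyset$, it suffices that $\P$ is separated and uniformly dense.
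\end{theorem}
\begin{proof}
Split each community into its connected components in $G-F$, which we call pieces.
Contracting the pieces gives a simple minor of $G-F$, in which adjacent pieces belong to different communities.
Orient it with out-degrees at most $d$.
The out-neighbours of a piece $S\subseteq C$ lie in at most $d$ communities $D$.
By Eq.~(\ref{eq:move}), the sum of $e(S,D)$ over these communities is at most $d\,e(S,C-S)+x_Sy$.

Let $F_{\rm in}$ and $F_{\rm out}$ be the weights of the edges of $F$ within and between communities.
The edges from $S$ to $C-S$ belong to $F$, so $\sum_Se(S,C-S)\le F_{\rm in}/m$.
Every edge of $G-F$ between communities has been counted for some piece.
Hence
\[
  \kappa(\P)\le\frac{F_{\rm out}}m+2\Bigl(\frac{dF_{\rm in}}m+y\Bigr)\le2d\eta+2y.
\]
The second bound follows from $y^2\le d\,\tau(\P)$ and Lemma~\ref{lem:tax}.
If $F=\emptyset$, the pieces are whole communities, and Eq.~(\ref{eq:move}) reduces to Eq.~(\ref{eq:sep}).
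\end{proof}

Neither proof uses that volumes are given by degrees.
For a quality function $1-\kappa-\gamma\tau$ with $\gamma>0$, positive node volumes summing to one and optimum at least $1-\eps$, the same steps give $\gamma\tau(\P)\le\eps$ and a deficit of at most $2d\eta+2\sqrt{d\gamma\eps}+\eps$.
This covers modularity at any resolution and, after rescaling, CPM.

\subsection{The exact constant}

To obtain the exact constant, we need to break a community into parts that are small and mutually non-adjacent.

\begin{lemma}
\label{lem:fragment}
For every graph $X$ and integer $q\ge2$, there is a constant $c$ with the following property.
Let a graph without an $X$ minor have non-negative node weights of at most $\mu$ each and $z$ in total.
Then nodes of total weight at most $z/q+c\mu$ can be deleted so that every remaining component has weight at most $z/q$.
\end{lemma}
\begin{proof}
By DeVos et al.~\cite{DeVos}, the nodes can be divided into $q$ classes so that deleting any class leaves treewidth at most $c'$, where $c'$ depends only on $X$ and $q$.
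Delete the lightest class, and root a tree decomposition of width at most $c'$ of the rest.
While the remaining weight exceeds $z/q$, choose a lowest bag whose subtree holds remaining nodes of weight more than $z/q$.
Delete the nodes of this bag, and set aside the other nodes of the subtree.
Each component that is set aside lies in the subtree of one child, so its weight is at most $z/q$.
There are fewer than $q$ rounds, and we can take $c=q(c'+1)$.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Fix integers $s,t\ge1$.
Let $G$ be a graph with no $K_{s+1,t}$ minor and with $Q^*\ge1-\eps$, and let $\P$ be subset optimal.
Then
\[
  1-Q(\P)\le(1+o(1))\sqrt{2s\eps}
\]
as $\eps\to0$, uniformly in $G$ and $\P$.
\end{theorem}
\begin{proof}
The graph is $d$-sparse for some $d=d(s,t)$.
Fix an integer $q\ge2$, and let implicit constants depend on $s$, $t$ and $q$.
Call a community large if its volume is at least $\sqrt\eps/q$, and small otherwise.
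Let $C_1,\dots,C_r$ be the large communities, with volumes $x_1,\dots,x_r$.
By Lemma~\ref{lem:tax}, $r\le q^2$ and $x_i\le\sqrt\eps$.
Since communities are connected, contracting them gives a minor of $G$.

By Eq.~(\ref{eq:sep}), the edges between large communities contribute at most $(\sum_ix_i)^2\le q^2\eps$ to $\kappa(\P)$.
Orienting the minor shows that the edges between small communities contribute at most $2d\sqrt\eps/q$.
Let $f_i$ be the sum of $e(C_i,D)$ over all small $D$.
Then
\begin{equation}
  1-Q(\P)\le2\sum_if_i+\frac{2d\sqrt\eps}{q}+O(\eps).
  \label{eq:reduce}
\end{equation}
We bound $f_i$ in two ways.

First, let $b_i$ be the total volume of the small communities adjacent to $C_i$.
Any $s+1$ large communities have fewer than $t$ common neighbours in the minor.
Thus only $O(1)$ small communities have more than $s$ large neighbours, and their total volume is $O(\sqrt\eps)$.
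Using Eq.~(\ref{eq:sep}), we obtain
\begin{equation}
  f_i\le b_ix_i\quad\text{and}\quad\sum_ib_i\le s+O(\sqrt\eps).
  \label{eq:first}
\end{equation}

Second, let $\P^*$ be optimal, and let $H$ be the union of its communities of volume more than $\eps^{3/4}$.
Since $\tau(\P^*)\le\eps$, we have $x_H\le\eps^{1/4}$.
Also, $e(H,V-H)\le\eps$.
Let $z_i$ be the volume of $C_i-H$.
An edge from $C_i$ to a small community $D$ has an endpoint in $C_i-H$, or leaves $H$, or has an endpoint in $D\cap H$.
Applying Eq.~(\ref{eq:move}) to the move of $D\cap H$ to $C_i$ gives
\begin{equation}
  f_i\le z_i+\eps+\sum_{D\text{ small}}\bigl[e(D\cap H,D-H)+x_{D\cap H}\,x_i\bigr]\le z_i+2\eps+\eps^{3/4}.
  \label{eq:second}
\end{equation}

We now bound $\sum_ix_iz_i$.
In the subgraph induced by $C_i-H$, contract every edge whose endpoints share a community of $\P^*$.
The nodes of the resulting minor have volume at most $\eps^{3/4}$.
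Lemma~\ref{lem:fragment} yields disjoint, mutually non-adjacent sets $S_1,S_2,\ldots\subseteq C_i-H$, each a union of contracted nodes, such that
\[
  x_{S_j}\le x_i/q\quad\text{and}\quad\sum_jx_{S_j}\ge(1-1/q)z_i-O(\eps^{3/4}).
\]
By Eq.~(\ref{eq:dense}),
\[
  \sum_je(S_j,C_i-S_j)\ge(1-1/q)^2x_iz_i-O(\eps^{5/4}).
\]
Every edge counted on the left lies within $C_i$ and joins different communities of $\P^*$.
It is counted only once, because the sets $S_j$ are non-adjacent.
Summed over $i$, the left-hand side is therefore at most $\kappa(\P^*)/2\le\eps/2$, so that
\begin{equation}
  \sum_ix_iz_i\le\frac{\eps}{2(1-1/q)^2}+O(\eps^{5/4}).
  \label{eq:third}
\end{equation}

Multiplying the bounds on $f_i$ in Eqs.~(\ref{eq:first}) and~(\ref{eq:second}) gives $f_i^2\le b_i\bigl(x_iz_i+O(\eps^{5/4})\bigr)$.
By the Cauchy--Schwarz inequality and Eq.~(\ref{eq:third}),
\[
  \Bigl(\sum_if_i\Bigr)^2\le\frac{s\eps}{2(1-1/q)^2}+O(\eps^{5/4}).
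\]
Eq.~(\ref{eq:reduce}) now gives
\[
  \frac{1-Q(\P)}{\sqrt\eps}\le\frac{\sqrt{2s}}{1-1/q}+\frac{2d}q+O(\eps^{1/4}).
\]
Let $\eps\to0$, and then let $q\to\infty$.
\end{proof}

Planar graphs have no $K_{3,3}$ minor, so the theorem applies to them with $s=2$.
Since $K_{s+1,s+1}$ has a $K_{s+2}$ minor, it also applies to all graphs without a $K_{s+2}$ minor, including those of treewidth at most $s$.

\subsection{Graphs on surfaces}

We use two results on unweighted graphs with $n$ nodes and maximum degree $\Delta$.
If the orientable genus is at most $g$, deleting $O(\sqrt{g\Delta n})$ edges leaves a planar graph~\cite{DV}.
If the graph is planar and $n\ge2$, it has a cut of $O(\sqrt{\Delta n})$ edges with at least $n/3$ nodes on each side~\cite{Diks}.

\begin{theorem}
\label{thm:genus}
Let $G$ be an unweighted graph with maximum degree $\Delta$ and orientable genus at most $g$, where $g\ge1$.
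Every subset optimal partition $\P$ satisfies $1-Q(\P)=O((g\Delta/m)^{1/3})$.
\end{theorem}
\begin{proof}
We may assume that $\lambda=g\Delta/m\le1$.
We claim that $x_C=O(\lambda^{1/3})$ for all $C\in\P$.
This is clear if $K_C=1$.
Otherwise, take the subgraph induced by $C$ and attach $k_v-1$ new leaves to each node $v$.
The result has $K_C$ nodes, degrees at most $2\Delta$ and genus at most $g$.
It therefore has a cut of $c=O(\sqrt{g\Delta K_C})$ edges with at least $K_C/3$ nodes on each side.
At most $c$ leaves are separated from their neighbours, so the cut divides $C$ into two sets with degree sums at least $K_C/3-c$.
If $c\le K_C/6$, Eq.~(\ref{eq:dense}) gives $c\ge K_C^2/72m$.
If $c>K_C/6$, the same inequality follows from $K_C\le2m$.
Hence $K_C^3=O(g\Delta m^2)$, which proves the claim.

It follows that $\tau(\P)=O(\lambda^{1/3})$.
Theorem~\ref{thm:explicit}, with $d=3$ and $\eta=O(\sqrt\lambda)$, gives $\kappa(\P)=O(\lambda^{1/3})$.
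\end{proof}

\section{Sharpness of the bounds}

\subsection{Excluded minors}

Graphs of treewidth at most $s$ have no $K_{s+2}$ minor, and for $s=2$ they are planar.
The next theorem therefore completes the first three rows of Table~\ref{tbl}.

\begin{theorem}
\label{thm:hubs}
Fix an integer $s\ge1$.
For every sufficiently small $\eps>0$, there is a weighted graph of treewidth at most $s$ with $Q^*\ge1-\eps$ on which every run returns the same subset optimal partition $\P$, with $1-Q(\P)\ge(1-o(1))\sqrt{2s\eps}$.
\end{theorem}
\begin{proof}
Let $N$ be a large integer.
Take $s$ hubs $h_1,\dots,h_s$ and $N^3$ groups.
Each group consists of $s$ gates $v_1,\dots,v_s$ and $N^2$ pairs $\{u,u'\}$.
Join $v_i$ to $h_i$ with weight $N+3$.
In each pair, join $u$ to the $s$ gates of its group with weight $1$, and to $u'$ with weight $(N+3-s)/2$.
A gate has degree $N^2+N+3$, and a pair has degree sum $N+3$.

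Let $C_i$ consist of $h_i$ and its $N^3$ gates.
So far, its degree sum is $N^5+2N^4+6N^3$.
Add a loop at $h_i$ that raises this to
\[
  W=\frac{N^5(N+3)}{N-s}\ge N^5+4N^4.
\]
Then $2m=sW+N^5(N+3)=NW=(1+O(1/N))N^6$.
Each $C_i$ has volume exactly $1/N$, and each hub has volume $O(N^{-2})$.
Let $\P$ consist of the sets $C_i$ and the pairs.

To bound the treewidth, eliminate the nodes one at a time, each time making the remaining neighbours a clique.
Take first the nodes $u'$, then the nodes $u$, then the gates of each group in order, and finally the hubs.
When $v_i$ is eliminated, its neighbours are $h_1,\dots,h_i,v_{i+1},\dots,v_s$.
All other nodes also have at most $s$ neighbours when they are eliminated, so the treewidth is at most $s$.

We next verify subset optimality.
For a pair $\{u,u'\}$, a gate $v\in C_i$ and any set $T\subseteq C_i-v$ containing $h_i$,
\begin{equation}
  A(u,u')>1\quad\text{and}\quad A(v,T)\ge N+3-\frac{N^2+N+3}N>1.
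  \label{eq:gate}
\end{equation}
By additivity, the two sides of any cut of a community have affinity more than $1$.
The weight between two communities is at most $1$, so no proper subset gains from moving.
A pair and a set $C_i$ have affinity $1-(N+3)/N<0$, and no other communities are adjacent.
Hence $\P$ is subset optimal.

Now consider the first local moving phase.
We claim that the current partition always refines $\P$, and that every gate is either alone or with its hub.
Suppose that this holds when a node is visited.
By Eq.~(\ref{eq:gate}), a node of a pair joins its partner or stays with it, and a gate joins its hub or stays with it.
A hub has the same positive affinity with each of its gates and negative affinity with every other node.
If it is alone, it joins one of its gates.
Otherwise, it has no strictly improving move.
This proves the claim, and it shows that nodes that have been joined stay together.
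Since every node is visited, the phase ends with $\P$.

Finally, $\kappa(\P)=sN^5/m=(1+O(1/N))\,2s/N$.
The partition into the groups and the individual hubs has $\kappa=sN^3(N+3)/m$ and $\tau=O(N^{-3})$.
Its deficit is $\eps_N=(1+O(1/N))\,2s/N^2$.
Given $\eps$, we can choose $N=\sqrt{2s/\eps}+O(1)$ with $\eps_N\le\eps$.
Then $\kappa(\P)=(1+o(1))\sqrt{2s\eps}$.
\end{proof}

\subsection{Nearly planar graphs}

The following theorem contains the example of the streets, as the case $\Delta=3$, and shows that the factor $6$ in Eq.~(\ref{eq:near}) is exact.

\begin{theorem}
\label{thm:weave}
There are sequences of graphs with $Q^*=1-O(m^{-1/3})$, $m\to\infty$, and subset optimal partitions $\P$ of each of the following kinds.
\begin{enumerate}
\item For any fixed $\Delta\ge3$, the graphs are unweighted and $\Delta$-regular, and $Q(\P)<2/\Delta$.
\item For any fixed $0<\eta\le1/7$, the graphs are weighted and become planar after deleting a fraction $\eta+o(1)$ of the edge weight, and $Q(\P)<1-6\eta$.
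\end{enumerate}
\end{theorem}
\begin{proof}
Fix a number of colours $f\ge2$, a weight $w\ge1/2$, a degree $k\ge f-1+2w$, and offsets $t_{ij}\in\mathbb Z^2$ for $0\le i<j<f$.
For a large prime $p$, take the nodes $(z,i)$ with $z\in\mathbb Z_p^2$ and $0\le i<f$.
Join $(z,i)$ to $(z+(1,i),i)$ with weight $w$.
These edges form cycles of length $p$, which we call threads.
For $i<j$, join $(z,i)$ to $(z+t_{ij},j)$ by a cross edge of weight $1$.
Add loops, if needed, to make all degrees equal to $k$.
Take $r=\lfloor k/f\rfloor\ge1$ disjoint copies of this graph, and let $\P$ be the partition into threads.

Two non-parallel lines in $\mathbb Z_p^2$ meet exactly once, so two threads share at most one edge.
A thread has degree sum $W=kp$, and $W^2/2m=k/(rf)\in[1,2)$.
Thus $\P$ is separated.
Every cut of a thread has weight at least $2w\ge1>W^2/8m$, so $\P$ is uniformly dense.
By Lemma~\ref{lem:equal}, it is subset optimal.
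It has $\kappa(\P)=(f-1)/k$.
On the other hand, all edges have bounded length in $\mathbb Z_p^2$.
Dividing $\mathbb Z_p^2$ into boxes with sides $\Theta(p^{2/3})$ gives a deficit of $O(p^{-2/3})=O(m^{-1/3})$.

For the first statement, take $f=\Delta-1$, $w=1$, $k=\Delta$ and $t_{ij}=0$.

For the second, take $f=7$, $w=1/2$ and $k=1/\eta$, so that $\kappa(\P)=6\eta$.
Consider the triangular lattice on $\mathbb Z^2$, with steps $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$.
Give $(a,b)$ the colour $a+2b\bmod7$.
Each point has exactly one neighbour of every other colour, and the colour classes are the cosets of a sublattice $\Lambda\cong\mathbb Z^2$.
After choosing an origin in each coset, the lattice edges take the form of cross edges for certain offsets $t_{ij}$.
With these offsets, the cross edges of each copy form the triangular lattice modulo $p\Lambda$.
This becomes planar when the $O(p)$ edges that wrap around the torus are deleted.
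The thread edges carry a fraction $2w/k=\eta$ of the weight, and we delete them too.
\end{proof}

Eq.~(\ref{eq:near}) cannot be derived from the five weaker guarantees in~\cite{TWE}.
Three of them appear in the next theorem, and the other two follow from uniform density.

\begin{theorem}
\label{thm:five}
There is a sequence of weighted graphs with $Q^*\to1$ that become planar after deleting a fraction $o(1)$ of the edge weight, and that have separated, uniformly dense and node optimal partitions $\P$ with $Q(\P)\to1/2$.
\end{theorem}
\begin{proof}
Take $q$ hubs and, for every two hubs, a $4$-cycle with unit weights.
Join two adjacent nodes of the cycle to one hub and the other two nodes to the other hub, each with weight $w=2/(q-1)$.
A cycle node then has degree $2+w=qw$.
Let each community $C$ consist of a hub and its neighbours, so that $x_C=1/q$ and $K_C=4q+4$.

If $S\subset C$ avoids the hub, then $E(S,C-S)\ge w|S|=K_S/q$, which gives uniform density.
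Two communities share weight $2\le K_C/q$, which gives separation.
Each node has more weight to its own community than to any other, and volumes are equal, which gives node optimality.
We have $\kappa(\P)=2(q-1)/(4q+4)\to1/2$ and $\tau(\P)=1/q$.
The edges at the hubs carry a fraction $O(1/q)$ of the weight.
Deleting them leaves a planar graph whose components form a partition with deficit $O(1/q)$.
\end{proof}

\subsection{Graphs on surfaces}

It remains to show that Theorem~\ref{thm:genus} has the right dependence on both $g$ and $m$.

\begin{theorem}
\label{thm:genuslow}
For all integers $g\ge5$ and $\ell\ge\ell_0$, there is an unweighted graph with maximum degree $5$, orientable genus at most $g$ and $m=\Theta(g\ell^3)$ edges that has a subset optimal partition with deficit $\Omega(1/\ell)=\Omega((g/m)^{1/3})$.
Here $\ell_0$ and the implicit constants are absolute.
\end{theorem}
\begin{proof}
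There is an $\alpha>0$ such that, for each $g\ge5$, some $4$-regular graph on $g$ nodes has at least $\alpha|S|$ edges leaving every set $S$ of at most $g/2$ nodes~\cite{Bol}.
Replace its nodes by squares and glue their sides, one pair for each edge, to form an orientable surface.
Its Euler characteristic is at least $1-g$, so its genus is at most $g$.
Draw an $\ell\times\ell$ grid inside each square, and join the grids by $\ell$ parallel edges across each glued side.
This gives a connected $4$-regular graph on a set $B$ of $n_0=g\ell^2$ nodes.
Since its degrees are even, every cut has at least two edges.

Let $S\subset B$ with $0<|S|\le n_0/2$, and let $c=E(S,B-S)$.
We claim that $c\ge\beta|S|/\ell$, where $\beta=\alpha/(5+\alpha)$.
Suppose that grid $i$ contains $c_i$ cut edges.
If $c_i<\ell$, it has an uncut row and an uncut column, so all its uncut lines lie on the same side of the cut.
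Move the whole grid to that side.
Every node that moves lies in both a cut row and a cut column.
If $c_i\ge\ell$, move the grid to either side.
In both cases, at most $c_i\ell$ nodes move, and at most $c_i$ of them lie on any one boundary line of the grid.
The new cut therefore has at most $5c$ edges and at least $|S|-c\ell$ nodes on each side.
As it splits no grid, $5c\ge\alpha(|S|-c\ell)/\ell$, which proves the claim.

Attach a path of $L=\lceil25\ell/\beta\rceil$ new nodes to every node of $B$.
For $\ell\ge\ell_0$, we have $L\le2n_0$.
Let $\P$ consist of $B$ and the paths.
Then $2m=n_0(2L+4)$ and $x_B=5/(2L+4)$.
A path $D$ has $K_Dx_B=(2L-1)x_B\ge1$, so $\P$ is separated.

For $S\subset B$ as above, $K_Sx_B\le\beta|S|/2\ell\le c/2$.
Hence every cut of $B$ has affinity at least $c/2\ge1$, whereas $B$ shares only one edge with each path.
For a non-empty proper subset $S$ of a path $D$, we have $A(S,D-S)\ge1-K_SK_{D-S}/2m$.
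This is non-negative because $L^2\le2m$, and it is at least $A(S,B)$ because $K_B\ge K_D$.
Different paths are non-adjacent.
Thus $\P$ is subset optimal, and $\kappa(\P)=n_0/m=1/(L+2)$.
\end{proof}

\end{document}
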